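# The Arithmetic Complexity of Homogeneous Self-Dual Search Directions in Stochastic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ariyawansa and Zhu [13] compute the homogeneous self-dual search direction of a stochastic semidefinite program with $K$ scenarios, blocks of order $n$ and $m$ constraints per block in $O(K(m^3+m^2n^4)+n^6)$ operations. We determine how far this bound can be lowered when one direction is computed exactly from dense data and the current iterate. Let $\rho(x,y,z)$ be the asymptotic cost of multiplying an $x\times y$ matrix by a $y\times z$ matrix, and let
$$\Phi=K\rho(n,n,mn)+K\rho(m,m,n^2)+\rho(\min\{Km,n^2\},Km,n^2).$$
For $n\ge7$, $6\le m<n(n+1)/2$, all $K$, and the usual step parameters, we prove that the cost is $\Omega(\Phi)$, and that it is $O(\Phi n^\delta)$ for every $\delta>0$. The upper bound covers the three standard symmetrizations. The lower bound holds for every symmetrization, even if only the scalar $\Delta\tau$ is required. Besides arithmetic and comparisons, the model allows square roots, roots of polynomials and other semialgebraic operations, so it includes Cholesky and eigenvalue decompositions.

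**Keywords:** Stochastic semidefinite programming, homogeneous self-dual algorithms, Schur complement, algebraic complexity, lower bounds.

## 1 Introduction

A two-stage stochastic semidefinite program (SSDP) [3] with finitely many scenarios is a semidefinite program with a block angular constraint matrix. An interior point method for it spends most of its time on the linear system that defines the search direction. Block elimination for such systems was used in stochastic linear programming by Birge and Qi [6].

Jin, Ariyawansa and Zhu [13] developed an elimination scheme for the homogeneous self-dual algorithm of Potra and Sheng [17]. It does three expensive things. It scales the constraint matrices of each scenario by the current iterate, forms a Schur complement $M_k$ for each scenario, and assembles and factors a first-stage operator of order $n(n+1)/2$. They single out the computation of the $M_k$ as the main expense in practice.

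None of these intermediate objects is part of the output, so a different method might avoid them or share work among scenarios. In this paper we show that, for exact computation, this cannot lower the exponent. The three terms of $\Phi$ are the costs of the three tasks under optimal matrix multiplication. Each is a lower bound for every algorithm (Theorem 1), and their sum is attained up to a factor $n^\delta$, uniformly in $K$ (Theorem 2). The theorems do not depend on the value of the matrix multiplication exponent $\omega$. It is known that $\omega<2.372$ [22], and a recent preprint [16] reports $\omega\le9/4$.

Earlier work related to ours is of two kinds. The first gives upper bounds. For a single semidefinite block, Jiang et al. [12] form the Schur complement by the two rectangular products in the first two terms of $\Phi$. Our upper bound combines this idea with the elimination in [13].

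The second kind reduces matrix multiplication to other problems, such as determinants [5] and kernels [10]; see also the conditional bounds for approximate linear solves in [4]. The closest result is due to Andrews [1]. He showed that every nonzero polynomial vanishing on the matrices of rank less than $p$ is as hard, in border complexity, as matrix multiplication of order proportional to $p$. His proof uses a degeneration to products of principal minors found by Andrews and Forbes [2]. We take this plan from those papers. The use of Borel's fixed point theorem to normalize a border computation appears in [14], and counting multiplications through Taylor expansions goes back to Strassen [20].

Applied to a denominator, Andrews' theorem gives a bound for one unstructured square system solved by rational operations. Our problem requires three further things.

1. The scaling acts through a Kronecker product. The term $\rho(n,n,mn)$ can exceed the cost of solving any $m\times m$ system or any $n^2\times m$ least squares problem, so it cannot come from embedding such a problem.
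2. The costs of the $K$ scenarios must be shown to add, although the output is one number.
3. Semidefinite programming methods use square roots and eigenvalues, so their intermediate results are not rational functions.

Section 2 fixes the problem and the model. In §3 we prove lower bounds for algebraic functions that vanish where a Schur complement is singular. A fast method for the search direction is given in §4. The matching bounds are proved and compared with earlier ones in §5, and §6 discusses their scope.

## 2 Preliminaries

### 2.1 Notation and terminology

Put $d:=n(n+1)/2$. We identify symmetric matrices of order $n$ with vectors in $\mathbb R^d$, so that $U\bullet V:=\operatorname{trace}(UV)$ is the standard inner product. We write $\operatorname{sym}(U):=U+U^{\mathsf T}$. Transposes of complex matrices are taken without conjugation. Constants in $\Omega(\cdot)$ are absolute. The notation $O^*(x)$ means $O(xn^\delta)$ for every $\delta>0$, with a constant depending only on $\delta$.

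The *border rank* $\underline R$ of a complex trilinear form is the least $s$ such that the form is a limit of sums of $s$ products of three linear forms, one in each argument. The condition $\underline R\le s$ is defined by polynomial equations and is preserved by linear substitutions in each argument. The form $\operatorname{trace}(UVZ)$, with factors of sizes $x\times y$, $y\times z$ and $z\times x$, is denoted by $\langle x,y,z\rangle$. The sum of $K$ copies in disjoint variables is $K\odot\langle x,y,z\rangle$.

Let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix. It is the same over $\mathbb R$ and $\mathbb C$. For $x,y,z\ge1$ define
$$\rho(x,y,z):=2^{\omega(\log_2x,\ \log_2y,\ \log_2z)}.$$
We use the following standard facts [9, 15, 18, 22].

- **(R1)** $\rho$ is symmetric and nondecreasing, $xy\le\rho(x,y,z)\le xyz$, $\rho(x,x,x)=x^\omega$, and $\rho(xx',yy',zz')\le\rho(x,y,z)\rho(x',y',z')$. In particular, changing the arguments by bounded factors changes $\rho$ by a bounded factor.
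- **(R2)** For each $\delta>0$, an $x\times y$ by $y\times z$ product takes $O(\rho(x,y,z)(xyz)^\delta)$ operations. Inversion of a matrix of order $x$ takes $O(x^{\omega+\delta})$ operations.
- **(R3)** $\underline R(K\odot\langle x,y,z\rangle)\ge K\rho(x,y,z)$. This is the rectangular form of Schönhage's asymptotic sum inequality.
- **(R4)** $\omega(1,1,k)-k\to1$ as $k\to\infty$.

### 2.2 The search direction for an SSDP

As in [13, Theorem 1], both stages have the same block sizes. The problem is to minimize $C\bullet X$ subject to $AX=h$ and $X=\operatorname{diag}(X_0,\dots,X_K)\succeq0$, where
$$A=\begin{bmatrix}W_0&&&\\B_1&W_1&&\\\vdots&&\ddots&\\B_K&&&W_K\end{bmatrix},\qquad W_k,B_k\in\mathbb R^{m\times d},$$
and every $W_k$ has full row rank.

An *input* consists of these data and an iterate $(X,y,S,\tau,\kappa)$, with $X,S\succ0$ block diagonal and $\tau,\kappa>0$. Put $\mu:=(X\bullet S+\tau\kappa)/((K+1)n+1)$. For parameters $\eta$ and $\gamma$, the search direction solves
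$$\begin{aligned}
A\Delta X-h\Delta\tau&=\eta(h\tau-AX),\\
-A^{\mathsf T}\Delta y-\Delta S+C\Delta\tau&=\eta(A^{\mathsf T}y+S-\tau C),\\
-C\bullet\Delta X+h^{\mathsf T}\Delta y-\Delta\kappa&=\eta(C\bullet X-h^{\mathsf T}y+\kappa),\\
\kappa\Delta\tau+\tau\Delta\kappa&=\gamma\mu-\tau\kappa,\\
H_P(\Delta X\,S+X\Delta S)&=\gamma\mu I-H_P(XS),
\end{aligned}\tag{1}$$
where $P$ is invertible and $H_P(U):=\frac12\operatorname{sym}(PUP^{-1})$.

For the three symmetrizations considered in [13] (see also [21]), the last equation is equivalent to
$$\Delta X+G\Delta S=\gamma\mu S^{-1}-X.\tag{2}$$
Here $G=\operatorname{diag}(G_0,\dots,G_K)$ is self-adjoint and positive definite, with blocks as follows.

1. HKM: $G_kU=\frac12\operatorname{sym}(X_kUS_k^{-1})$.
2. KSH: $G_k^{-1}U=\frac12\operatorname{sym}(S_kUX_k^{-1})$.
3. NT: $G_kU=H_kUH_k$, where $H_k=(X_kS_k)^{-1/2}X_k$.

We write $M:=AGA^{\mathsf T}$ and $M_k:=W_kG_kW_k^{\mathsf T}$. Both are positive definite.

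Call an input *centered* if $XS=I$, $\tau=\kappa=1$ and $y=0$. At such an input all three choices give $GU=XUX$. Put $\theta:=2\eta+\gamma-1$. The usual choice $\eta=1-\gamma$ with $\gamma<1$ has $\theta\ne0$.

**Lemma 1.** *At a centered input with $C=0$ and $AX=0$, for every $P$,*
$$\Delta\tau+\eta=\frac{\theta}{1+h^{\mathsf T}M^{-1}h}.\tag{3}$$

*Proof.* Let $D:=\Delta S+S\Delta X\,S-(\gamma-1)S$. The last equation of (1) says that $PXDP^{-1}$ is skew-symmetric. This matrix is similar to the symmetric matrix $X^{1/2}DX^{1/2}$, so its eigenvalues vanish and $D=0$.

The second equation now gives $\Delta X=(\gamma-1+\eta)X+GA^{\mathsf T}\Delta y$, and the first gives $M\Delta y=(\Delta\tau+\eta)h$. Substituting this and $\Delta\kappa=\gamma-1-\Delta\tau$ into the third equation yields (3). □

### 2.3 The model of computation

For fixed $K,m,n,\eta,\gamma$, an *algorithm* is a finite computation tree operating on the entries of the input. It has two kinds of steps:

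- branching on the sign of an available number, at cost 1;
- applying any fixed semialgebraic map to $j\ge1$ available numbers to produce at most $j^2$ new numbers, at cost $j^2$.

The *cost* of the algorithm is the largest total cost along a path.

Thus arithmetic operations and square roots have constant cost, and arbitrary real constants are allowed. The real roots of a polynomial of degree $j$ cost $O(j^2)$. A lower bound in this model applies in particular to the usual count of arithmetic operations. Our HKM and KSH upper bounds use only arithmetic and comparisons. The NT upper bound also extracts roots.

## 3 Lower Bounds for Products of Determinants

### 3.1 Definition of a witness

Consider a monic polynomial
$$\mathcal P(z,\xi)=\xi^\ell+c_1(z)\xi^{\ell-1}+\dots+c_\ell(z),\qquad c_i\in\mathbb C[z],$$
where $z$ is a vector of variables. A *branch* of $\mathcal P$ is a holomorphic function $F$ on a ball with $\mathcal P(z,F(z))=0$. The *cubic rank* of $\mathcal P$ is the largest border rank of the third derivative $D^3F(z)$, over all branches $F$ and all points $z$ of their domains.

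Let $f\in\mathbb C[z]$ be nonzero. We call $\mathcal P$ a *witness* for $f$ if the $c_i$ are not all zero and every $c_i$ vanishes on $\{f=0\}$. For example, $\xi-f$ is a witness. Let $\lambda(f)$ be the least cubic rank of a witness for $f$. It depends only on the zero set of $f$. In §5 we show that an algorithm of cost $T$ produces a witness for $\det M$ of cubic rank $O(T)$.

*Rescaling* $\mathcal P$ means replacing each $c_i$ by $\beta^ic_i$ for some $\beta\ne0$. This multiplies the branches by $\beta$ and preserves cubic rank. All limits of polynomials below are coefficientwise, with bounded degrees, and $\|c\|$ denotes the supremum of $|c|$ on the unit ball.

**Lemma 2.** *The property of having cubic rank at most $s$ is preserved under limits with fixed $\ell$ and under affine substitutions for $z$.*

*Proof.* Let $\mathcal P_\nu\to\mathcal P$. Let $\Theta_\nu(z)$ be the discriminant in $\xi$ of the squarefree part of $\mathcal P_\nu$, normalized to have norm 1. These polynomials have bounded degree, so along a subsequence they converge to some $\Theta\ne0$.

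Let $F$ be a branch of $\mathcal P$. In its domain take a ball whose closure misses $\{\Theta=0\}$. For large $\nu$, $\mathcal P_\nu$ factors on this ball as $\prod_i(\xi-F_{\nu i})$, with the $F_{\nu i}$ holomorphic and uniformly bounded. By Montel's theorem, along a subsequence they converge, with all derivatives, to functions $F_i$ satisfying $\mathcal P=\prod_i(\xi-F_i)$. One of the $F_i$ equals $F$. Since $\underline R\le s$ is a closed condition, $\underline R(D^3F)\le s$ holds off $\{\Theta=0\}$, and then everywhere by continuity.

Now let $\alpha$ be affine. Suppose first that its image is not contained in the zero set of the discriminant of the squarefree part of $\mathcal P$. On a dense set, each branch of $\mathcal P(\alpha(\cdot),\xi)$ is then locally $F\circ\alpha$ for a branch $F$ of $\mathcal P$. Its third derivative is obtained from $D^3F$ by linear substitution. Every other $\alpha$ is a limit of translates of this kind. □

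**Lemma 3.** *If $\alpha_\nu$ are affine maps, $a_\nu$ are scalars, and $a_\nu\,(f\circ\alpha_\nu)\to g\ne0$, then $\lambda(g)\le\lambda(f)$. In particular, this holds if $g$ is a nonzero affine restriction of $f$ or the homogeneous part of $f$ of highest degree.*

*Proof.* Take an optimal witness for $f$. By the Nullstellensatz, there is a $j$ such that $f$ divides every $c_i^j$. After translating each $\alpha_\nu$ slightly, without changing the limit, we may assume that the $c_i\circ\alpha_\nu$ are not all zero.

Rescale them to polynomials $c_{\nu i}$ with $\max_i\|c_{\nu i}\|^{1/i}=1$. Along a subsequence, $c_{\nu i}\to c_i^*$, and the limits are not all zero. We have $c_{\nu i}^j=a_\nu(f\circ\alpha_\nu)\,q_{\nu i}$ for polynomials $q_{\nu i}$ of bounded degree. These are bounded because $g\ne0$. Hence $g$ divides $(c_i^*)^j$, and the $c_i^*$ define a witness for $g$. Lemma 2 bounds its cubic rank. □

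### 3.2 Determinants of Schur complements

Fix $p,q\ge1$ and a linear space $\mathcal Z$ of complex $q\times q$ matrices. For $k=1,\dots,K$, take independent variables: a symmetric matrix $Y_k$ of order $p$, four $p\times q$ matrices $U_k,V_k,U_k',V_k'$, and $Z_k\in\mathcal Z$. Define
$$N_k:=Y_k+\operatorname{sym}\big(U_kZ_kV_k^{\mathsf T}+U_k'V_k^{\mathsf T}+U_kV_k'^{\mathsf T}\big),\qquad f:=\prod_{k=1}^K\det N_k.\tag{4}$$
The cubic term will represent scaling by the iterate. The quadratic terms allow any translation of $U_k$, $V_k$ or $Z_k$ to be compensated by an affine change of the other variables.

**Lemma 4.** *Let $f$ be as in (4).*

1. *If $q=r^2$ and $\mathcal Z=\{I_r\otimes Z:Z\in\mathbb C^{r\times r}\}$, then $\lambda(f)\ge K\rho(r,r,pr)$.*
2. *If $\mathcal Z=\{0\}$ and $p\ge2$, then $\lambda(f)\ge K\rho(\lfloor p/2\rfloor,\lfloor p/2\rfloor,q)$.*

*Proof.* Let $z_*$ be the point where every $Y_k=I$ and all other variables vanish. Near $z_*$, let $\pi_{k1},\dots,\pi_{kp}$ be the pivots of Gaussian elimination on $N_k$, without interchanges. We first show that there are positive numbers $s_{kj}$ for which
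$$F:=\prod_{k,j}\pi_{kj}^{s_{kj}}\quad\text{satisfies}\quad\underline R(D^3F(z_*))\le\lambda(f).\tag{5}$$
Here the powers are principal values.

*A solvable group.* Divide the variables into three groups: all $(U_k,V_k,Z_k)$, all $(U_k',V_k')$, and all $Y_k$. Let $\mathcal U$ consist of the maps that add to each variable an affine function of the variables in earlier groups, and that leave every $N_k$ unchanged. This is a unipotent complex algebraic group, so it is connected. Omitting the index $k$, it contains the following maps for every constant $\Delta$ of the appropriate shape, with $\Delta\in\mathcal Z$ in the third line:
$$\begin{array}{lll}
U\mapsto U+\Delta,&U'\mapsto U'-\Delta Z,&Y\mapsto Y-\operatorname{sym}(\Delta V'^{\mathsf T});\\
V\mapsto V+\Delta,&V'\mapsto V'-\Delta Z^{\mathsf T},&Y\mapsto Y-\operatorname{sym}(U'\Delta^{\mathsf T});\\
Z\mapsto Z+\Delta,&U'\mapsto U'-U\Delta;&\\
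U'\mapsto U'+\Delta,&Y\mapsto Y-\operatorname{sym}(\Delta V^{\mathsf T});&\\
V'\mapsto V'+\Delta,&Y\mapsto Y-\operatorname{sym}(U\Delta^{\mathsf T}).&
\end{array}$$
Applying these in order moves any point to the point with $Y_k=N_k$ and all other variables zero.

Let $\mathcal L$ be the group of $K$-tuples of invertible lower triangular matrices $L_k$. It acts by $Y_k\mapsto L_kY_kL_k^{\mathsf T}$ and by left multiplication on $U_k,V_k,U_k',V_k'$, and it fixes $Z_k$. It sends $N_k$ to $L_kN_kL_k^{\mathsf T}$ and normalizes $\mathcal U$. Hence $\mathcal G:=\mathcal U\rtimes\mathcal L$ is connected and solvable, and it preserves $\{f=0\}$.

*A normal form for the witness.* Take an optimal witness $\mathcal P$ and form the nonzero vector of polynomials
$$v(\mathcal P):=\big(c_i^{\ell!/i}\big)_{i=1}^{\ell}.$$
Rescaling $\mathcal P$ multiplies $v(\mathcal P)$ by $\beta^{\ell!}$. The group $\mathcal G$ acts by substitution on the finite-dimensional space of such vectors with bounded degree.

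Borel's theorem [8, Theorem 10.4] states that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point. So the projective closure of the orbit of $v(\mathcal P)$ contains a fixed point, represented by some $v^*\ne0$. The Zariski and Euclidean closures of an orbit agree. There are therefore rescaled $\mathcal G$-translates $\mathcal P_\nu$ of $\mathcal P$ with $v(\mathcal P_\nu)\to v^*$.

Their coefficients are bounded, so a subsequence converges to a polynomial $\mathcal P^*$ with coefficients $c_i^*$ and $v(\mathcal P^*)=v^*$. It is a witness for $f$, and its cubic rank is at most $\lambda(f)$ by Lemma 2.

The fixed point property says that $v^*(gz)=\chi(g)v^*(z)$ for a character $\chi$ of $\mathcal G$. Characters are trivial on unipotent subgroups, so $\chi=\prod_{k,j}(L_k)_{jj}^{e_{kj}}$ for integers $e_{kj}$. For $z$ near $z_*$, write $N_k(z)=L_kL_k^{\mathsf T}$ with $(L_k)_{jj}=\pi_{kj}^{1/2}$. Then $z=uLz_*$ for some $u\in\mathcal U$, so
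$$v^*(z)=v^*(z_*)\prod_{k,j}\pi_{kj}^{e_{kj}/2}.\tag{6}$$
In particular $v^*(z_*)\ne0$.

Now let $L$ be the identity except for one diagonal entry $(L_k)_{jj}=\varepsilon$. As $\varepsilon\to0$, the point $Lz_*$ tends to a zero of $f$. Thus $\varepsilon^{e_{kj}}v^*(z_*)\to0$, which proves that every $e_{kj}$ is positive.

Set $s_{kj}:=e_{kj}/(2\,\ell!)$. By (6) and continuity, $c_i^*(z)=c_i^*(z_*)F(z)^i$ near $z_*$. The polynomial $\mathcal P^*(z_*,\cdot)$ has a nonzero root $\xi_0$, and $\xi_0F$ is then a branch of $\mathcal P^*$. This proves (5).

*Part 1.* Set $Y_k=I$ and $U_k'=V_k'=0$. Write $Z_k=I_r\otimes\hat Z_k$. Let $u_{kj}$ and $v_{kj}$ be the $r\times r$ matrices whose stacked columns form row $j$ of $U_k$ and $V_k$. Since $N_k-I$ is homogeneous of degree three,
$$F=1+2\sum_{k=1}^K\sum_{j=1}^ps_{kj}\operatorname{trace}(u_{kj}^{\mathsf T}\hat Z_kv_{kj})+(\text{terms of degree at least }6).$$
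Restrict the three arguments of $D^3F(z_*)$ to the $u$, $\hat Z$ and $v$ variables respectively, and absorb the nonzero factor $2s_{kj}$ into $u_{kj}$. The result is $K\odot\langle pr,r,r\rangle$. Now apply (R3).

*Part 2.* Put $p':=\lfloor p/2\rfloor$ and set $U_k=V_k'=0$. Let $V_k$ consist of a matrix $\hat V_k$ in rows $1,\dots,p'$, and let $U_k'$ consist of a matrix $\hat U_k$ in rows $p'+1,\dots,2p'$, with zeros elsewhere. Let $Y_k$ be the identity plus an off-diagonal $p'\times p'$ block $\hat Y_k$ and its transpose, so that
$$N_k=\begin{bmatrix}I&\Gamma_k^{\mathsf T}\\\Gamma_k&I\end{bmatrix},\qquad\Gamma_k=\hat Y_k+\hat U_k\hat V_k^{\mathsf T}.$$
If $p$ is odd, there is an additional diagonal entry 1. The nontrivial pivots are those of $I-\Gamma_k\Gamma_k^{\mathsf T}$. Up to terms of degree at least four,
$$F=1-\sum_{k,j}s_{k,p'+j}(\Gamma_k\Gamma_k^{\mathsf T})_{jj}.$$
The cubic part is $-2\sum_{k,j}s_{k,p'+j}(\hat U_k\hat V_k^{\mathsf T}\hat Y_k^{\mathsf T})_{jj}$. After scaling the rows of $\hat U_k$, this is $K\odot\langle p',q,p'\rangle$. Again (R3) applies. □

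**Lemma 5.** *Let $6\le p\le q$, and let $W_1,\dots,W_K$ be $p\times q$ matrices of independent variables. Then*
$$\lambda\Big(\prod_k\det(W_kW_k^{\mathsf T})\Big)=\Omega(K\rho(p,p,q)).$$

*Proof.* We restrict to (4) with $\mathcal Z=\{0\}$ and use Lemmas 3 and 4. The index $k$ is omitted.

Suppose $q\ge6p$, and put $q':=\lfloor q/6\rfloor\ge p$. All nonsingular complex symmetric matrices of order $6q'$ are congruent. Hence a linear substitution gives
$$WW^{\mathsf T}=\operatorname{sym}(U'V^{\mathsf T}+UV'^{\mathsf T}+EE'^{\mathsf T}),$$
with six $p\times q'$ blocks of variables. Setting $E=[I,0]$ and $E'=[Y/2,0]$ gives $WW^{\mathsf T}=N$. The resulting bound is $K\rho(\lfloor p/2\rfloor,\lfloor p/2\rfloor,q')$.

Suppose $q<6p$, and put $q':=\lfloor p/6\rfloor$. Take $Y$ of order $2q'$ and $U,V,U',V'$ of size $2q'\times q'$. Let $R:=[U',U,V,V']$ and $R':=[V,V',U',U]$. Pad
$$\begin{bmatrix}Y&R\\-R'^{\mathsf T}&I\end{bmatrix}$$
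with an identity block to order $p$, and append zero columns to obtain $W$. Then $\det(WW^{\mathsf T})=\det(Y+RR'^{\mathsf T})^2=(\det N)^2$. The resulting bound is $K\rho(q',q',q')$.

In both cases (R1) gives the assertion. □

## 4 A Fast Method for Computing Search Directions

Eliminating $\Delta S$ and $\Delta X$ from (1) and (2) gives
$$M\Delta y=(h+AGC)\Delta\tau+g,$$
where $g$ is obtained from $S^{-1}$ and a constant number of applications of $A$, $A^{\mathsf T}$ and $G$. After $\Delta y$ and $\Delta\kappa$ are eliminated as well, one scalar equation remains. Its coefficient of $\Delta\tau$ is
$$\kappa/\tau+h^{\mathsf T}M^{-1}h+C\bullet(G-GA^{\mathsf T}M^{-1}AG)C>0.$$
It therefore suffices to apply $G$ efficiently and to solve two systems with matrix $M$.

**Lemma 6.** *For each of the three symmetrizations and $1\le m\le d$, the operator $G_k$ can be applied to $m$ matrices at cost $O^*(\rho(n,n,mn))$.*

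*Proof.* Omit the index $k$. Multiplying $m$ matrices on one side by a common matrix is a single product with dimensions $n,n,mn$. This settles the HKM case.

For the other two cases, compute $XS=Q\Lambda Q^{-1}$, where $\Lambda$ is block diagonal with companion blocks. Storjohann's deterministic algorithm [19] finds this Frobenius form and $Q$ in $O^*(n^\omega)$ field operations. Since $XS$ is diagonalizable with positive eigenvalues, the polynomial of each block has distinct positive roots.

For NT, consider a block of order $j$. Extract the roots of its polynomial and interpolate $x^{-1/2}$ at them. The columns of the inverse square root of the block are the successive multiples of the interpolant by $x$, reduced modulo that polynomial. This costs $O(j^2)$. We obtain $H=Q\Lambda^{-1/2}Q^{-1}X$ at cost $O^*(n^\omega)$ and proceed as for HKM.

For KSH, $U=GR$ solves $XSU+USX=2XRX$. With $\tilde U:=Q^{-1}UQ^{-\mathsf T}$, this becomes
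$$\Lambda\tilde U+\tilde U\Lambda^{\mathsf T}=2Q^{-1}XRXQ^{-\mathsf T}.$$
The changes of basis are done for all $m$ matrices together. For a pair of companion blocks with polynomials $a$ and $b$, the equation has the form $(x+y)u=w$ in $\mathbb R[x,y]/(a(x),b(y))$. By symmetry assume $\deg b\le\deg a$. All roots of $a$ and $b$ are positive, so $b(-x)$ is invertible modulo $a(x)$. The solution is
$$u=-w\cdot\frac{b(y)-b(-x)}{x+y}\cdot b(-x)^{-1},$$
where the middle factor is a polynomial. Fast polynomial arithmetic [11] computes $u$ in $O^*(\deg a\,\deg b)$ operations. Summing over pairs of blocks and over the $m$ matrices gives $O^*(mn^2)$, which is within the bound by (R1). □

To solve $Mv=g$, we first compute
$$G_kW_k^{\mathsf T},\qquad k=1,\dots,K,\tag{7}$$
and then
$$M_k,\quad M_k^{-1},\quad M_k^{-1}B_k,\qquad k=1,\dots,K.\tag{8}$$

If $Km\le n^2$, stack $W_0,B_1,\dots,B_K$ into a matrix $\hat B$. We form and invert
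$$M=\operatorname{diag}(0,M_1,\dots,M_K)+\hat BG_0\hat B^{\mathsf T}.\tag{9}$$

If $Km>n^2$, we use the first-stage operator of [13],
$$\mathcal M_0:=G_0^{-1}+\sum_{k=1}^KB_k^{\mathsf T}(M_k^{-1}B_k),\tag{10}$$
and treat the sum as a $d\times Km$ by $Km\times d$ product. With $u:=G_0\hat B^{\mathsf T}v$, the system becomes
$$\mathcal M_0u=W_0^{\mathsf T}v_0+\sum_{k=1}^KB_k^{\mathsf T}M_k^{-1}g_k,\qquad W_0u=g_0,\qquad v_k=M_k^{-1}(g_k-B_ku).\tag{11}$$
It is solved by inverting the positive definite matrices $\mathcal M_0$ and $W_0\mathcal M_0^{-1}W_0^{\mathsf T}$.

## 5 Complexity Analysis

We first turn an algorithm into a witness. We then prove the two bounds and compare them with earlier estimates.

### 5.1 From algorithms to witnesses

We use two families of centered inputs. In both, $C=0$, $AX=0$, and $h$ is arbitrary, so Lemma 1 applies.

**The family $\mathcal I_1$.** Here $X=S=I$, which is the starting point used in [13], and all constraint matrices have trace zero. In an orthonormal basis of the trace-zero matrices, $W_k$ and $B_k$ have size $m\times(d-1)$, and $M=AA^{\mathsf T}$.

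**The family $\mathcal I_2$.** Put $r:=\lfloor n/7\rfloor$ and suppose $m\le r^2$. Let $X_0=I$, let $W_0$ be fixed with orthonormal trace-zero rows, and let every $B_k=0$. For $k\ge1$, let $X_k=\operatorname{diag}(\Xi_k,I)$, with $\Xi_k\succ0$ of order $6r$. The $i$th constraint matrix of scenario $k$ is
$$\frac1{\sqrt2}\begin{bmatrix}0&\Gamma_{ki}&0\\\Gamma_{ki}^{\mathsf T}&0&0\\0&0&0\end{bmatrix},\qquad\Gamma_{ki}\in\mathbb R^{6r\times r}.$$
Then
$$M=\operatorname{diag}(I,M_1,\dots,M_K),\qquad(M_k)_{ij}=\operatorname{trace}(\Gamma_{ki}^{\mathsf T}\Xi_k\Gamma_{kj}).\tag{12}$$

The free entries of each family range over a nonempty open set. The *complexification* of a family is obtained by allowing complex entries, dropping the rank conditions on the $W_k$, and requiring $\Xi_k$ only to be symmetric and invertible. We keep $S=X^{-1}$ and the polynomial formulas for $M$.

**Lemma 7.** *Let $\theta\ne0$, and suppose an algorithm of cost $T$ computes $\Delta\tau$ on one of these families. Then the family contains an input $\zeta$ with the following property. Let $\alpha$ be a map from a complex space with coordinates $z=(z',h)$ into the complexification. Suppose that $h$ is the right-hand side, that all other input entries are affine functions of $z'$, and that the image of $\alpha$ contains $\zeta$. Then*
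$$\lambda(\det M\circ\alpha)\le18T.$$

*Proof.* Semialgebraic functions are analytic off a set of lower dimension [7]. So there is an open ball of parameters on which the algorithm follows one path and all computed values are analytic and semialgebraic.

On this ball, a result $w$ of a step with arguments $u_1,\dots,u_j$ is algebraic over $\mathbb C(u_1,\dots,u_j)$. Indeed, the image of $(u,w)$ is the graph of a semialgebraic function over the image of $u$. The two images have equal dimension, and their dimensions are the transcendence degrees of the corresponding fields.

*Clearing denominators.* Let $\mathcal R$ be the $\mathbb C$-algebra generated by the input entries. We write each value as $a/b$, where $a$ and $b\ne0$ are integral over $\mathcal R$. An input entry $u$ is written as $u/1$.

Suppose a step has arguments $a_i/b_i$, $i=1,\dots,j$, and let $w$ be one of its results. Then $w$ is algebraic over the fraction field of $\mathcal R':=\mathbb C[a_1,b_1,\dots,a_j,b_j]$. Hence there is a nonzero $b\in\mathcal R'$ for which $a:=bw$ is integral over $\mathcal R'$, and therefore over $\mathcal R$.

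Clearing denominators in the minimal polynomial of $a$ gives a relation $Q(a_1,b_1,\dots,a_j,b_j,a)=0$. Its derivative in the last argument does not vanish identically on the ball. Choose $\zeta$ so that all these finitely many derivatives, and all the $b$'s, are nonzero at $\zeta$. By the implicit function theorem, near $\zeta$ every new $a$ and $b$ is a holomorphic function of the $2j$ quantities $a_i,b_i$. All these identities, and the equations of integral dependence, extend to nearby complex parameters. We now compose them with $\alpha$.

*The third derivative.* Expand in Taylor series at any point near a preimage of $\zeta$. For each step, take all products of two linear parts of its $2j$ quantities $a_i,b_i$. Let $\mathcal Q$ be the set of these products over all steps. Since $j(2j+1)\le3j^2$, we have $|\mathcal Q|\le3T$.

The inputs are affine in $z$. By the chain rule and induction along the path, the quadratic part of every numerator and denominator lies in the span of $\mathcal Q$, and its cubic part lies in the ideal generated by $\mathcal Q$. Any linear combination of these functions therefore has a cubic part that is a sum of at most $3T$ products of three linear forms. Polarizing such a product gives six terms, so the third derivative has rank at most $18T$.

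*The witness.* Write the output as $\Delta\tau=a'/b$. Put $a:=(a'+\eta b)/\theta$ and $\varphi:=h^{\mathsf T}M^{-1}h$. By (3), $a\varphi=b-a$. Thus $a\ne0$, and both $a$ and $a\varphi$ are integral over $\mathbb C[z]$.

Let $\mathcal P=\xi^\ell+\sum_ic_i\xi^{\ell-i}$ be the minimal polynomial of $a$ over $\mathbb C(z)$. Then $c_\ell\ne0$. Since $\varphi$ is a nonzero rational function, the minimal polynomial of $a\varphi$ has coefficients $c_i\varphi^i$. As $\mathbb C[z]$ is integrally closed,
$$c_i\in\mathbb C[z]\quad\text{and}\quad c_i\varphi^i\in\mathbb C[z],\qquad i=1,\dots,\ell.\tag{13}$$

Every irreducible factor $\psi$ of $\det M$ divides the reduced denominator of $\varphi$. Otherwise the entries $\frac12\partial^2\varphi/\partial h_i\partial h_j$ of $M^{-1}$ would have denominators prime to $\psi$, and so would $1/\det M$. By (13), $\psi$ divides every $c_i$. Hence $\mathcal P$ is a witness for $\det M\circ\alpha$.

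Finally, every branch of $\mathcal P$ is conjugate to $a$ over $\mathbb C(z)$. Conjugation commutes with partial differentiation, because derivations extend uniquely to algebraic extensions in characteristic zero. The polynomial equations expressing $\underline R(D^3a)\le18T$ therefore hold for every branch. □

### 5.2 The matching bounds

Recall that, with $t:=\min\{Km,n^2\}$,
$$\Phi=K\rho(n,n,mn)+K\rho(m,m,n^2)+\rho(t,Km,n^2).$$

**Theorem 1.** *Let $K\ge1$, $n\ge7$, $6\le m<n(n+1)/2$ and $2\eta+\gamma\ne1$. For any symmetrization, every algorithm in the model of §2.3 that computes the component $\Delta\tau$ of (1) exactly on all centered inputs has cost $\Omega(\Phi)$.*

*Proof.* Let the cost be $T$, and let $r:=\lfloor n/7\rfloor\ge n/13$. The complexification of $\mathcal I_1$ is an affine space, so Lemma 7 gives
$$\lambda(\det AA^{\mathsf T})\le18T.\tag{14}$$
By Lemma 3, the same bound holds for every nonzero affine restriction of this determinant.

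*The second term.* Set $W_0=[I,0]$ and all $B_k=0$. The determinant becomes $\prod_{k\ge1}\det(W_kW_k^{\mathsf T})$. Lemma 5, with $p=m$ and $q=d-1$, gives
$$T=\Omega(K\rho(m,m,n^2)).$$

If $m>r^2$, this already gives $T=\Omega(Kn^{2\omega})$. By (R1), each term of $\Phi$ is at most $Kn^{2\omega}$, so the theorem follows in this case. Assume from now on that $m\le r^2$.

*The third term.* In (14), set $W_k=[I,0]$ for $k=0,\dots,K$ and $B_k=[0,B_k']$. Stack the $B_k'$ into a matrix $B'$ of size $Km\times(d-1-m)$. The determinant becomes
$$\det(I+B'B'^{\mathsf T})=\det(I+B'^{\mathsf T}B').$$
Its homogeneous part of highest degree is $\det(WW^{\mathsf T})$, where $W$ is whichever of $B'$ and $B'^{\mathsf T}$ has fewer rows. Both dimensions are at least 6, and $d-1-m\ge n^2/4$. Lemma 3, and Lemma 5 with one factor, give
$$T=\Omega(\rho(t,Km,n^2)).$$

*The first term.* To use $\mathcal I_2$, we need a family of matrices that is affine and has affine inverses. For $Z\in\mathbb C^{r\times r}$, put
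$$J:=\begin{bmatrix}0&I_r\\I_r&0\end{bmatrix},\qquad\tilde Z:=\begin{bmatrix}0&Z\\Z^{\mathsf T}&0\end{bmatrix}.$$
Since $J^2=I$, the following matrices are inverse to each other:
$$\Xi(Z):=\begin{bmatrix}\tilde Z&J&0\\J&0&0\\0&0&J\end{bmatrix},\qquad\Xi(Z)^{-1}=\begin{bmatrix}0&J&0\\J&-J\tilde ZJ&0\\0&0&J\end{bmatrix}.$$

Let $\zeta\in\mathcal I_2$ be the input given by Lemma 7, with blocks $\Xi_k^\circ$. Choose invertible complex matrices $Q_k$ with $Q_k^{\mathsf T}\Xi(0)Q_k=\Xi_k^\circ$. Define $\alpha$ by
$$\Xi_k=Q_k^{\mathsf T}\Xi(Z_k)Q_k,\qquad\Gamma_{ki}=Q_k^{-1}\Gamma_{ki}',$$
with free variables $Z_k$, $\Gamma_{ki}'$ and $h$. Both $X$ and $S$ are affine in these variables, and the image contains $\zeta$. Hence $\lambda(\det M\circ\alpha)\le18T$.

Split $\Gamma_{ki}'$ into six blocks of order $r$. Use their stacked columns as the $i$th rows of six $m\times r^2$ matrices $U_k,V_k,U_k',V_k',E_k,E_k'$. Then (12) reads
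$$M_k=\operatorname{sym}\big(U_k(I_r\otimes Z_k)V_k^{\mathsf T}+U_k'V_k^{\mathsf T}+U_kV_k'^{\mathsf T}+E_kE_k'^{\mathsf T}\big).$$
Since $m\le r^2$, we may restrict to $E_k=[I,0]$ and $E_k'=[Y_k/2,0]$. This gives (4). Lemma 3 and part 1 of Lemma 4 yield
$$18T\ge K\rho(r,r,mr)=\Omega(K\rho(n,n,mn)).$$
The three bounds together prove the theorem. □

**Theorem 2.** *Let $K\ge1$, $n\ge2$ and $1\le m\le n(n+1)/2$. For the HKM, KSH and NT symmetrizations, the method of §4 computes the entire solution of (1), for every input, at cost $O(\Phi n^\delta)$ for every $\delta>0$. The constant depends only on $\delta$. For HKM and KSH, only arithmetic operations and comparisons are used.*

*Proof.* Applying $A$ or $A^{\mathsf T}$ costs $O(Kmn^2)$. Inverting $S$ or applying $G$ costs $O^*(Kn^\omega)$. Both are covered by the first term of $\Phi$. The remaining costs follow from Lemma 6 and (R2), and are listed in Table 1.

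**Table 1: Costs of the main steps in §4**

| Computation | Cost, up to a factor $O(n^\delta)$ |
|---|---|
| (7) | $K\rho(n,n,mn)$ |
| (8) | $K\rho(m,m,n^2)$ |
| (9), when $Km\le n^2$ | $K\rho(n,n,mn)+\rho(Km,Km,n^2)$ |
| (10), when $Km>n^2$ | $\rho(n^2,Km,n^2)$ |
| (11), when $Km>n^2$ | $n^{2\omega}+Kmn^2$ |

Only (10) needs further comment. The matrix of $G_0$ is obtained by $d$ applications, at cost $O^*(n^{2+\omega})$, and is inverted at cost $O^*(n^{2\omega})$. Both are within the bound, since $n^{2\omega}\le\rho(n^2,Km,n^2)$ when $Km>n^2$.

We must also keep the overhead in the long product independent of $K$. By (R2) and (R4), there is an integer $b=b(\delta)\ge2$ such that a $d\times n^b$ by $n^b\times d$ product costs $O(n^{b+2+\delta})$. If $Km>n^b$, split the long product into pieces of this size, for a total cost of $O(Kmn^{2+\delta})$. Otherwise all dimensions are at most $n^b$, and (R2), used with a smaller $\delta$, gives the stated overhead. □

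**Corollary 1.** *Fix one of the three symmetrizations and parameters with $2\eta+\gamma\ne1$. The exact search direction can be computed at cost $O^*(Kmn^2)$, nearly linear in the size of the data, for all $K,m,n$ if and only if $\omega=2$.*

*Proof.* By (R1), each term of $\Phi$ is at most $Kmn^{2\omega-2}$, so Theorem 2 gives sufficiency. For necessity, take $K=1$ and $m=d-1$ in Theorem 1, which gives the lower bound $\Omega(n^{2\omega})$. □

Table 2 compares the optimal cost with the estimate in [13].

**Table 2: The cost of one exact search direction**

| Sizes | Bound in [13] | Optimal cost, up to $n^{o(1)}$ |
|---|---|---|
| $K=1$, $m=n$ | $n^6$ | $n^{\omega(1,1,2)}$ |
| $K=m=n$ | $n^7$ | $n^{2\omega}$ |
| $K=n^3$, $m=n$ | $n^9$ | $n^{2\omega(1,1,2)}$ |
| $K$ superpolynomial in $n$, $m=n$ | $Kn^6$ | $Kn^{\omega(1,1,2)}$ |
| any $K$, $m=\lfloor n^2/4\rfloor$ | $Kn^8$ | $Kn^{2\omega}$ |

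When $K$ is superpolynomial in $n$, (R1) and (R4) make the third term of $\Phi$ nearly linear in the data. The optimal cost per scenario is then $\rho(n,n,mn)+\rho(m,m,n^2)$, up to $n^{o(1)}$. This is the cost of forming $M_k$ by two matrix products. The practical bottleneck identified in [13] therefore determines the exponent even for algorithms that never form $M_k$.

For a single block, Jiang et al. [12] reach an average cost of $O^*(mn^2+m^\omega+n^\omega)$ per iteration by maintaining an approximate Schur complement. By (R1), $\rho(n,n,mn)\ge(mn^3)^{\omega/3}$. If $\omega>2$ and $m=\lceil n^a\rceil$ with $a>0$ small, this exceeds their average by a power of $n$. Theorem 1 with $K=1$ shows that exact directions computed afresh cannot then attain that average.

## 6 Concluding Remarks

We have determined, up to a factor $n^{o(1)}$, the cost of one exact homogeneous self-dual search direction for a dense SSDP with equal block sizes. The second and third terms of the lower bound already hold at the standard starting point. The ball in the proof of Lemma 7 can be chosen inside any nonempty open subset of the family, so the bound persists for algorithms that are required to work only on well-conditioned instances.

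The lower bound concerns a single direction, with the data counted as input. It cannot be multiplied by an iteration count, since an algorithm may reuse work across iterations, and it does not apply to approximate directions. The instances for the third term have the same recourse matrix in every scenario, but those for the first two terms do not. The optimal cost under fixed recourse, or after free preprocessing of the data, is not settled here.
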